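\documentclass[12pt]{article}

\usepackage{mathtools,bm,amssymb,amsmath,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\allowdisplaybreaks

\begin{document}

\title{RLD Fisher Information as the Asymptotic Limit of Locally Quantum Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The right logarithmic derivative (RLD) Fisher information value gives a single-letter Cram\'er--Rao bound for estimating several parameters of a quantum channel. For quantum strategies, this bound can be loose by an arbitrarily large factor. In this paper, we identify a class of strategies for which the RLD value is the exact limit. A strategy is locally quantum if it gives valid probabilities whenever each call is replaced by an independent quantum instrument. Such strategies include all quantum ones, but need not be physically realizable. For every differentiable family of finite-dimensional channels and every real weight matrix, we prove that their optimal weighted Fisher information per call converges to the RLD value. A finite RLD value is approached to any fixed accuracy even if validity is required for joint operations within each of a constant number of blocks of calls. Any asymptotic improvement of the real-weight bound, beyond a linear change of parameters, must therefore use positivity on operations entangled across such blocks. In every direction with infinite RLD information, the optimal Fisher information has Heisenberg scaling. Its coefficient is the squared diamond-norm distance from the derivative of the channel to the maps that satisfy the RLD support condition.
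\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who calls an unknown quantum channel $n$ times would like to know how small the mean-squared error in its parameters can be made. The error typically decays as $1/n$, which is the shot-noise limit, and for special channels it decays as $1/n^2$, which is Heisenberg scaling. Since the set of $n$-call strategies is very large, one looks for bounds that can be evaluated from a single copy of the channel.

Katariya and Wilde obtained such a bound for sequential multiparameter estimation, in terms of the right logarithmic derivative (RLD) Fisher information value \cite{KW21}. It has a closed form, and it excludes Heisenberg scaling whenever that value is finite. Later work has revealed two contrasting features. The RLD bound is very robust: it even survives the removal of a definite causal order \cite{HW26}. It is also often far from tight \cite{ZJ21,AD22,Hay26}, and many channels with infinite RLD information remain shot-noise limited. This raises the question of which properties of a strategy the bound actually uses, and whether a better bound follows from the same properties.

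In this paper, we answer this question for finite-dimensional channels and real weight matrices. We consider every rule for assigning outcome probabilities that is valid when independent quantum instruments are placed in the $n$ calls, and we call these rules \emph{locally quantum strategies}. We prove that the RLD bound holds for all of them, and that they attain the RLD value asymptotically for every channel family for which it is finite (Theorem~\ref{thm:main}). We also prove a converse to the no-go condition. In a direction with infinite RLD information, the optimal Fisher information is $(c^2+o(1))n^2$, where $c>0$ is an explicit diamond-norm distance (Theorem~\ref{thm:heisenberg}). All of these statements are local, in that they concern Fisher information and locally unbiased estimators at a fixed parameter value.

The strategies that we construct end with a measurement that is positive on separable states but need not be positive on entangled ones. They are thus not proposals for better sensors. Their role is to show how far the bound can be improved, and by what means. Our construction of strategies attaining a finite RLD value remains valid when the calls are grouped into $m$ blocks with arbitrary joint operations inside each block, where $m$ depends on the family, the weight and the desired accuracy, but not on $n$. An argument that improves the optimized real-weight bound by a constant factor must therefore use entanglement across blocks that each contain a constant fraction of all the calls.

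The main step is to build a measurement whose noise is smaller than quantum projection noise. We prescribe a first and a second moment that are consistent on each system separately, although no quantum measurement need have them. A central limit estimate, uniform over all product states, then turns these moments into probabilities that are exactly nonnegative. We conclude by evaluating our results for the generalized amplitude damping channel.

\section{Channel Estimation and the RLD Bound}

All systems are finite-dimensional. Let $\{\mathcal{N}^{\bm\theta}_{A\to B}\}_{\bm\theta}$ be a differentiable family of quantum channels, with $\bm\theta$ in an open subset of $\mathbb{R}^D$. Its Choi operators are
\begin{equation}
\Gamma^{\bm\theta}_{RB}\coloneqq\sum_{i,j}\ket{i}\!\bra{j}_R\otimes\mathcal{N}^{\bm\theta}_{A\to B}(\ket{i}\!\bra{j}_A).
\end{equation}
We identify maps with their Choi operators, so that a channel is an operator $X\geq0$ with $\Tr_B[X]=I_R$. We fix a parameter value, and at this value we write
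\begin{equation}
\Gamma\coloneqq\Gamma^{\bm\theta}_{RB},\qquad
\Delta_j\coloneqq\partial_{\theta_j}\Gamma^{\bm\theta}_{RB},\qquad
\Delta_v\coloneqq\sum_{j=1}^Dv_j\Delta_j\quad(v\in\mathbb{R}^D).
\end{equation}
We take $\Delta_1,\ldots,\Delta_D$ to be linearly independent, since a direction with $\Delta_v=0$ carries no Fisher information and can be discarded. Let $\Pi$ be the projection onto $\supp(\Gamma)$. Inverses of operators on quantum systems are taken on their supports, $\|\cdot\|$ is the operator norm, and an operator on $R$ is extended to $RB$ by the identity. We have
\begin{equation}\label{eq:tangent}
\Tr_B[\Delta_v]=0,\qquad\Pi^\perp\Delta_v\Pi^\perp=0.
\end{equation}
The second identity holds because $\bra{\xi}\Gamma^{\bm\theta}\ket{\xi}$ is at a minimum for each $\xi\in\ker\Gamma$.

A strategy with finitely many outcomes produces a distribution $p_x(\bm\theta)$, whose Fisher information matrix is
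\begin{equation}
F_{jl}\coloneqq\sum_{x:p_x>0}\frac{(\partial_{\theta_j}p_x)(\partial_{\theta_l}p_x)}{p_x}.
\end{equation}
An estimator is locally unbiased if its mean agrees with $\bm\theta$ to first order at the fixed value. Such an estimator exists if and only if $F>0$. Its covariance matrix obeys $\Cov\geq F^{-1}$, with equality for $\hat{\bm\theta}(x)=\bm\theta+F^{-1}\nabla\ln p_x$.

The RLD Fisher information \cite{YL73} of the family is finite in the directions belonging to
\begin{equation}
\mathcal{V}\coloneqq\{v\in\mathbb{R}^D:\Delta_v=\Pi\Delta_v\Pi\}.
\end{equation}
For a state $\sigma$ on $R$, define the real positive semi-definite matrix
\begin{equation}
J(\sigma)_{jl}\coloneqq\re\Tr[\sigma\Delta_j\Gamma^{-1}\Delta_l].
\end{equation}
It is positive definite if $\mathcal{V}=\mathbb{R}^D$ and $\sigma>0$. A weight matrix $W$ is a positive semi-definite $D\times D$ matrix of unit trace. For real $W$, the finiteness condition of \cite{KW21} says that the range of $W$ lies in $\mathcal{V}$. The RLD Fisher information value is then \cite[Proposition~3]{KW21}
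\begin{equation}\label{eq:value}
\widehat{I}_F(W)=\Big\|\sum_{j,l}W_{lj}\Tr_B[\Delta_j\Gamma^{-1}\Delta_l]\Big\|=\max_\sigma\Tr[WJ(\sigma)],
\end{equation}
and it is $+\infty$ otherwise. The main result of Katariya and Wilde \cite[Theorem~8]{KW21} is that every sequential strategy with $n$ calls obeys
\begin{equation}\label{eq:KW}
\Tr[W\Cov]\geq\frac{1}{n\widehat{I}_F(W)}.
\end{equation}

For one parameter, \eqref{eq:KW} was proved for parallel strategies in \cite{Hay11}, for sequential strategies in \cite{KW20a}, and for completely positive processes without a definite causal order by Huang and Wilde \cite{HW26}. See also \cite{HO26} for multiparameter estimation with general strategies. Concerning tightness, Zhou and Jiang \cite{ZJ21} found the optimal one-parameter asymptotics of parallel quantum strategies and the criterion for Heisenberg scaling. Albarelli and Demkowicz-Dobrza\'nski \cite{AD22} gave multiparameter bounds that improve on the RLD bound. Most recently, Hayashi \cite{Hay26} characterized the one-parameter families for which causally ordered quantum strategies attain the RLD bound, and gave examples with an unbounded gap. That work fixes the class of strategies and asks for which channels the bound is tight. Here we find a class of strategies for which it is tight for all channels.

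\section{Locally Quantum Strategies}

Suppose that each call is replaced by an instrument, chosen independently of the others. The joint probability of the instruments' outcomes and the strategy's outcome must be linear in each completely positive map, nonnegative, and normalized. We keep these requirements and no others.

\begin{definition}\label{def:LQ}
An $n$-call locally quantum strategy is a finite family $\{T_x\}_x$ of Hermitian operators on $(RB)^{\otimes n}$ such that the multilinear forms
\begin{equation}
p_x(X_1,\ldots,X_n)\coloneqq\Tr[T_x(X_1\otimes\cdots\otimes X_n)]
\end{equation}
have the following properties:
\begin{enumerate}
\item[\textup{(P)}] $p_x(X_1,\ldots,X_n)\geq0$ whenever $X_1,\ldots,X_n\geq0$.
\item[\textup{(N)}] $\sum_xp_x(X_1,\ldots,X_n)=1$ whenever $X_1,\ldots,X_n$ are channels.
\end{enumerate}
Its outcome distribution is $p_x(\bm\theta)\coloneqq p_x(\Gamma^{\bm\theta},\ldots,\Gamma^{\bm\theta})$. We denote the set of these strategies by $\mathrm{LQ}_n$.

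For $n=mk$, an $m$-block strategy is an $m$-call locally quantum strategy whose calls have input $A^{\otimes k}$ and output $B^{\otimes k}$. It is applied to $(\mathcal{N}^{\bm\theta})^{\otimes k}$.
\end{definition}

Parallel, sequential, and causally indefinite quantum strategies all satisfy (N) and have $T_x\geq0$, so that they belong to $\mathrm{LQ}_n$. An $m$-block strategy also belongs to $\mathrm{LQ}_n$, and it remains valid for entangled operations within a block. Running two locally quantum strategies on disjoint sets of calls gives another one, and their Fisher information matrices add.

Positivity on tensor products is a familiar condition in quantum foundations \cite{BBBEW10}. It appears in the derivation of the process-matrix framework \cite{OCB12}, where it is strengthened to positive semi-definiteness by allowing shared entangled ancillas. Arai, Yoshida, and Hayashi \cite{AYH19} showed that measurements positive only on separable states can perfectly distinguish some nonorthogonal pure product states. The next result shows that the power of such measurements is still limited for estimation.

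\subsection{RLD Bound for Locally Quantum Strategies}

A locally quantum strategy need not have intermediate states or an output state, and so the chain rule of \cite{KW21} does not apply. We use instead the decomposition behind Matsumoto's reverse estimation \cite{Mat05}, applied to Choi operators.

\begin{lemma}\label{lem:reverse}
Let $X\geq0$, and let $Y$ be Hermitian with $\supp(Y)\subseteq\supp(X)$. There are finitely many operators $X_a\geq0$ and real numbers $\ell_a$ such that
\begin{equation}
\sum_aX_a=X,\qquad\sum_a\ell_aX_a=Y,\qquad\sum_a\ell_a^2X_a=YX^{-1}Y.
\end{equation}
\end{lemma}

\begin{proof}
Take the spectral decomposition $X^{-1/2}YX^{-1/2}=\sum_a\ell_aP_a$ on $\supp(X)$, and set $X_a=X^{1/2}P_aX^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:converse}
For every strategy in $\mathrm{LQ}_n$, there is a state $\sigma$ on $R$ such that
\begin{equation}
v^TFv\leq n\,v^TJ(\sigma)v\qquad\text{for all }v\in\mathcal{V}.
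\end{equation}
\end{proposition}

\begin{proof}
Let $w\coloneqq\sum_xp_x$, and let $w_i(X)$ be the value of $w$ with $X$ in call $i$ and $\Gamma$ in the other calls. The functional $w_i$ is positive and equals one on channels. By perturbing the channel $I_{RB}/d_B$, we see that it vanishes on every Hermitian $Y$ with $\Tr_B[Y]=0$. Hence $w_i(X)=\Tr[\sigma_i\Tr_B[X]]$ for an operator $\sigma_i$, which is a state by (P) and (N). Set $\sigma\coloneqq\frac1n\sum_i\sigma_i$.

Fix $v\in\mathcal{V}$, and apply Lemma~\ref{lem:reverse} to $\Gamma$ and $\Delta_v$. By (P) and (N),
\begin{equation}
\Pr(x,a_1,\ldots,a_n)\coloneqq p_x(X_{a_1},\ldots,X_{a_n})
\end{equation}
is a probability distribution with marginal $p_x(\bm\theta)$. Let $\Lambda\coloneqq\sum_i\ell_{a_i}$. Multilinearity gives $v\cdot\nabla p_x=p_x\,\mathbb{E}[\Lambda|x]$, and therefore
\begin{equation}
v^TFv=\mathbb{E}\big[\mathbb{E}[\Lambda|x]^2\big]\leq\mathbb{E}[\Lambda^2]
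=\sum_iw_i(\Delta_v\Gamma^{-1}\Delta_v)+\sum_{i\neq j}\mathbb{E}[\ell_{a_i}\ell_{a_j}].
\end{equation}
The first sum is $n\,v^TJ(\sigma)v$. A term of the second sum is the coefficient of $st$ in $w$, evaluated with $\Gamma+s\Delta_v$ in call $i$, $\Gamma+t\Delta_v$ in call $j$, and $\Gamma$ elsewhere. These operators are channels for small real $s$ and $t$, because $v\in\mathcal{V}$. The coefficient thus vanishes by (N).
\end{proof}

\section{Attaining the RLD Fisher Information}

We first describe the idea. If a quantum measurement has first-moment operator $Y$, then its second-moment operator $Q$ satisfies $Q\geq Y^2$. On the other hand, the variance is nonnegative in every state $\tau$ as soon as
\begin{equation}\label{eq:weak-moment}
\Tr[\tau Q]\geq(\Tr[\tau Y])^2\qquad\text{for all states }\tau,
\end{equation}
which is a weaker condition. If $L$ is the RLD operator of a state family, so that $\partial_\theta\omega=\omega L$, then $Y=(L+L^\dag)/2$ and $Q=LL^\dag$ satisfy \eqref{eq:weak-moment}. Their signal-to-noise ratio $(\Tr[Y\partial_\theta\omega])^2/\Tr[\omega Q]$ is exactly the RLD Fisher information. The gap between the two conditions on $Q$ is closely related to the convex-roof formula for the variance \cite{TP13,Yu13}.

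\subsection{Measurements from Two Moments}

The following lemma converts such a pair of moments into a measurement on many systems. It is important that $m_0$ does not depend on the convex set or on its dimension.

\begin{lemma}\label{lem:moments}
For every $D\geq1$, $M\geq1$, and $\varepsilon>0$, there is an integer $m_0$ with the following property. Let $\mathcal{C}$ be a convex subset of a finite-dimensional real vector space. Let $y$ and $Q$ be affine maps from $\mathcal{C}$ to $\mathbb{R}^D$ and to the real symmetric $D\times D$ matrices, respectively, such that
\begin{equation}\label{eq:moment-condition}
y(\tau)y(\tau)^T\leq Q(\tau)\leq MI\qquad\text{for all }\tau\in\mathcal{C}.
\end{equation}
Let $\{\tau_{\bm\theta}\}_{\bm\theta}$ be a differentiable $D$-parameter family in $\mathcal{C}$, and let $S_{jl}\coloneqq\partial_{\theta_l}y_j(\tau_{\bm\theta})$. Suppose that, at the fixed parameter value,
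\begin{equation}
y(\tau_{\bm\theta})=0,\qquad Q(\tau_{\bm\theta})=I,\qquad\|S\|\leq M,\qquad\|\partial_{\theta_l}Q(\tau_{\bm\theta})\|\leq M\quad\text{for all }l.
\end{equation}
Then for each $m\geq m_0$ there are finitely many functions $q_x:\mathcal{C}^m\to(0,1]$, affine in each argument and summing to one, such that the Fisher information matrix of $q_x(\tau_{\bm\theta},\ldots,\tau_{\bm\theta})$ obeys
\begin{equation}
F\geq m(S^TS-\varepsilon I).
\end{equation}
\end{lemma}

\begin{proof}
We begin with a nearly lossless readout of a classical Gaussian variable. Given $u\in\mathbb{R}$, toss $\nu$ independent coins with values $\pm1$ and mean $\frac12\sin(au)$. The probability of each sequence of tosses is a strictly positive trigonometric polynomial in $au$. Let $\xi$ be $2/a$ times the average of the tosses, so that
\begin{equation}
\mathbb{E}[\xi|u]=\frac{\sin(au)}{a},\qquad\operatorname{Var}(\xi|u)\leq\frac{4}{a^2\nu}.
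\end{equation}
Now let $u$ be normal with mean $s$ and variance one. At $s=0$, we have $\partial_s\mathbb{E}[\xi]=e^{-a^2/2}$ and $\mathbb{E}[\xi^2]\leq1+4/(a^2\nu)$. By the classical Cram\'er--Rao inequality, the Fisher information $f$ of the tosses about $s$ satisfies
\begin{equation}
f\geq\frac{e^{-a^2}}{1+4/(a^2\nu)}.
\end{equation}
Choose $a$ small and then $\nu$ large, so that $f\geq1-\varepsilon/(2M^2)$.

Applying this readout to each coordinate of $u\in\mathbb{R}^D$ gives functions
\begin{equation}
h_x(u)=\sum_tc_{x,t}\,e^{it\cdot u},\qquad h_x\geq4^{-\nu D},\qquad\sum_xh_x=1,
\end{equation}
where $x$ and $t\in a\mathbb{Z}^D$ range over finite sets. If $u$ is normal with mean $s\in\mathbb{R}^D$ and covariance $I$, then the outcome distribution
\begin{equation}
\pi_x(s)=\sum_tc_{x,t}\,e^{it\cdot s-|t|^2/2}
\end{equation}
has Fisher information matrix $fI$ at $s=0$. The functions $h_x$ depend only on $D$, $M$, and $\varepsilon$, and the same is true of all implied constants below.

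Define
\begin{equation}\label{eq:q}
q_x(\tau_1,\ldots,\tau_m)\coloneqq\sum_tc_{x,t}\prod_{r=1}^m\left(1+\frac{i\,t\cdot y(\tau_r)}{\sqrt m}-\frac{t^TQ(\tau_r)t}{2m}\right).
\end{equation}
These functions are affine in each argument. They are real because $c_{x,-t}=\overline{c_{x,t}}$, and they sum to one because $\sum_xc_{x,t}=\delta_{t,0}$.

To prove positivity, fix $\tau_1,\ldots,\tau_m$. By \eqref{eq:moment-condition}, there is a possibly degenerate normal vector $U$ with mean and covariance
\begin{equation}
\frac1{\sqrt m}\sum_ry(\tau_r)\qquad\text{and}\qquad\frac1m\sum_r\big(Q(\tau_r)-y(\tau_r)y(\tau_r)^T\big).
\end{equation}
Put $\alpha_r=t\cdot y(\tau_r)/\sqrt m$ and $\beta_r=t^TQ(\tau_r)t/m$. Since $\alpha_r^2\leq\beta_r\leq M|t|^2/m$, Taylor expansion gives
\begin{equation}
1+i\alpha_r-\beta_r/2=e^{i\alpha_r-(\beta_r-\alpha_r^2)/2}+O(m^{-3/2}).
\end{equation}
The exponentials have modulus at most one, and their product is $\mathbb{E}[e^{it\cdot U}]$. The product in \eqref{eq:q} thus differs from $\mathbb{E}[e^{it\cdot U}]$ by at most $(1+O(m^{-3/2}))^m-1=O(m^{-1/2})$. It follows that
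\begin{equation}
q_x(\tau_1,\ldots,\tau_m)=\mathbb{E}[h_x(U)]+O(m^{-1/2})\geq4^{-\nu D}-O(m^{-1/2}),
\end{equation}
uniformly on $\mathcal{C}^m$. This is positive for large $m$.

Finally, set every argument equal to $\tau_{\bm\theta}$. At the fixed parameter value, $q_x=\pi_x(0)+O(m^{-1/2})$ and
\begin{align}
\frac{\partial_{\theta_l}q_x}{\sqrt m}
&=\sum_tc_{x,t}\left(1-\frac{|t|^2}{2m}\right)^{m-1}\left(i(S^Tt)_l-\frac{t^T(\partial_{\theta_l}Q)t}{2\sqrt m}\right)\\
&=\big(S^T\nabla\pi_x(0)\big)_l+O(m^{-1/2}).
\end{align}
Since $\pi_x(0)\geq4^{-\nu D}$, we obtain $F/m=fS^TS+O(m^{-1/2})$. Our choice of $f$ gives $fS^TS\geq S^TS-\frac\varepsilon2I$, and the claim follows for large $m$.
\end{proof}

\subsection{Strategies with a Constant Number of Blocks}

We now apply Lemma~\ref{lem:moments} to the RLD operators of a block of $k$ calls. Their norms grow with $k$, and so we truncate them. A fourth-moment estimate makes the truncation error uniform in $k$.

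\begin{proposition}\label{prop:achieve}
Suppose that $\mathcal{V}=\mathbb{R}^D$. For every state $\sigma>0$ on $R$ and every $\varepsilon\in(0,1)$, there is an integer $m_0$ such that, for all $m\geq m_0$ and all $k\geq1$, some $m$-block strategy on $n=mk$ calls satisfies
\begin{equation}
F\geq(1-\varepsilon)\,nJ(\sigma).
\end{equation}
Moreover, this strategy has $\sum_xT_x=(\sigma_R\otimes I_B)^{\otimes n}$.
\end{proposition}

\begin{proof}
After a linear change of parameters, we may assume that $J(\sigma)=I$. Consider the states $\omega^{\bm\theta}\coloneqq\sigma^{1/2}\Gamma^{\bm\theta}\sigma^{1/2}$ and the operators $L_j\coloneqq\sigma^{-1/2}\Gamma^{-1}\Delta_j\sigma^{1/2}$. At the fixed parameter value, direct multiplication gives
\begin{equation}\label{eq:single-RLD}
\partial_{\theta_j}\omega=\omega L_j=L_j^\dag\omega,\qquad\Tr[\omega L_j]=0,\qquad\re\Tr[\omega L_jL_l^\dag]=J(\sigma)_{jl}=\delta_{jl}.
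\end{equation}
Let $\Omega\coloneqq\omega^{\otimes k}$ and $\bar L_j\coloneqq k^{-1/2}\sum_{r=1}^kL_j^{(r)}$, where $L_j^{(r)}$ acts on copy $r$. Write $\partial_j$ for derivatives with respect to the rescaled parameters $\sqrt k\,\bm\theta$. Then \eqref{eq:single-RLD} implies that
\begin{equation}\label{eq:block-RLD}
\partial_j\Omega=\Omega\bar L_j=\bar L_j^\dag\Omega,\qquad\re\Tr[\Omega\bar L_j\bar L_l^\dag]=\delta_{jl},\qquad\|\partial_j\Omega\|_1\leq\|\Omega^{1/2}\bar L_j\|_2=1.
\end{equation}

Let $b\coloneqq\max_j\|L_j\|$, and expand $\Tr[\Omega\bar L_j\bar L_l^\dag\bar L_l\bar L_j^\dag]$ over four copy indices. A term vanishes if some copy occurs exactly once. At most $3k^2$ terms remain, and each has modulus at most $b^4/k^2$. Hence
\begin{equation}\label{eq:fourth}
\Tr[\Omega\bar L_j\bar L_l^\dag\bar L_l\bar L_j^\dag]\leq3b^4.
\end{equation}
Set $K\coloneqq9D^2b^4/\varepsilon$, and let $P$ be the spectral projection of $\sum_l\bar L_l^\dag\bar L_l$ for the interval $[0,K]$. Then $\|\bar L_jP\|\leq\sqrt K$ and $I-P\leq K^{-1}\sum_l\bar L_l^\dag\bar L_l$. The real symmetric matrix
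\begin{equation}
S_{jl}\coloneqq\re\Tr[\Omega\bar L_jP\bar L_l^\dag]
\end{equation}
satisfies $0\leq S\leq I$ by \eqref{eq:block-RLD}, and $\Tr[I-S]\leq3D^2b^4/K=\varepsilon/3$ by \eqref{eq:fourth}. Thus
\begin{equation}\label{eq:S}
(1-\varepsilon/3)I\leq S\leq I.
\end{equation}

Put $\mu_j\coloneqq\re\Tr[\Omega\bar L_jP]$ and $O_j\coloneqq\bar L_jP-\mu_jI$, so that $\|O_j\|\leq2\sqrt K$. Let $\mathcal{C}$ be the set of all states on $(RB)^{\otimes k}$, and define
\begin{equation}
y_j(\tau)\coloneqq\re\Tr[\tau O_j],\qquad Q^0(\tau)_{jl}\coloneqq\re\Tr[\tau O_jO_l^\dag],\qquad Q(\tau)\coloneqq Q^0(\tau)+I-Q^0(\Omega).
\end{equation}
Here $\mu$, $O_j$, and $Q^0(\Omega)$ are constants, computed at the fixed parameter value. For real $v$ and $O_v=\sum_jv_jO_j$, the Cauchy--Schwarz inequality gives
\begin{equation}
v^TQ^0(\tau)v=\Tr[\tau O_vO_v^\dag]\geq|\Tr[\tau O_v]|^2\geq(v\cdot y(\tau))^2.
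\end{equation}
We also have $Q^0(\tau)\leq4KD\,I$ and $0\leq Q^0(\Omega)=S-\mu\mu^T\leq I$. Therefore \eqref{eq:moment-condition} holds with $M\coloneqq4KD+1$. By construction, $y(\Omega)=0$ and $Q(\Omega)=I$. From \eqref{eq:block-RLD} we find that $\|\partial_lQ\|\leq4KD$ and
\begin{equation}
\partial_ly_j=\re\Tr[\bar L_l^\dag\Omega\bar L_jP]=S_{jl}.
\end{equation}

Lemma~\ref{lem:moments} now applies with accuracy $\varepsilon/3$, and the resulting $m_0$ is independent of $k$ because $M$ is. Each $q_x$ extends to a multilinear form $\Tr[E_x(\tau_1\otimes\cdots\otimes\tau_m)]$ with $E_x$ Hermitian. These forms are nonnegative on products of positive semi-definite operators, and $\sum_xE_x=I$ because product states span all operators. It follows that
\begin{equation}\label{eq:tester}
T_x\coloneqq(\sigma^{1/2})^{\otimes n}E_x(\sigma^{1/2})^{\otimes n}
\end{equation}
is an $m$-block strategy with the stated sum. Undoing the rescaling of the parameters and using \eqref{eq:S}, we conclude that
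\begin{equation}
F\geq km\big(S^2-\tfrac\varepsilon3I\big)\geq(1-\varepsilon)nI,
\end{equation}
as required.
\end{proof}

\section{Exact Single-letter Cram\'er--Rao Bound}

Propositions~\ref{prop:converse} and \ref{prop:achieve} match, and together they give our first main result.

\begin{theorem}\label{thm:main}
Let $\{\mathcal{N}^{\bm\theta}_{A\to B}\}_{\bm\theta}$ be a differentiable family of finite-dimensional channels.
\begin{enumerate}
\item Let $W$ be a real weight matrix with $\widehat{I}_F(W)<\infty$. Every strategy in $\mathrm{LQ}_n$ obeys $\Tr[WF]\leq n\widehat{I}_F(W)$, and its locally unbiased estimators obey \eqref{eq:KW}. Moreover,
\begin{equation}\label{eq:main-value}
\lim_{n\to\infty}\frac1n\sup_{\mathrm{LQ}_n}\Tr[WF]=\widehat{I}_F(W).
\end{equation}
\item Suppose that $\mathcal{V}=\mathbb{R}^D$, with $\Delta_1,\ldots,\Delta_D$ linearly independent, and let $G>0$ be a real matrix. Then
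\begin{equation}\label{eq:main-cost}
\lim_{n\to\infty}n\inf\Tr[G\Cov]=C_G\coloneqq\min_{\sigma:J(\sigma)>0}\Tr[GJ(\sigma)^{-1}],
\end{equation}
where the infimum is over $\mathrm{LQ}_n$ and locally unbiased estimators. The inequality $\Tr[G\Cov]\geq C_G/n$ holds for every $n$, and it is exactly \eqref{eq:KW} after a linear change of parameters.
\item For the given family, $W$ or $G$, and $\varepsilon>0$, there is an integer $m$ such that, for every multiple $n$ of $m$, an $m$-block strategy attains the limit in \eqref{eq:main-value} or \eqref{eq:main-cost}, respectively, to within relative error $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, the range of $W$ lies in $\mathcal{V}$. Applying Proposition~\ref{prop:converse} to the eigenvectors of $W$ in its range gives $\Tr[WF]\leq n\Tr[WJ(\sigma)]\leq n\widehat{I}_F(W)$. Then \eqref{eq:KW} follows from $\Cov\geq F^{-1}$ and $\Tr[WF^{-1}]\Tr[WF]\geq(\Tr[W])^2=1$. For the reverse inequality in \eqref{eq:main-value}, restrict the family to the directions in $\mathcal{V}$, which does not change $\Tr[WF]$. Apply Proposition~\ref{prop:achieve} with $k=1$ and with $\sigma>0$ close to a maximizer in \eqref{eq:value}.

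For the second part, the function $\Tr[GJ(\sigma)^{-1}]$ is finite for $\sigma>0$ and diverges as $J(\sigma)$ becomes singular. It thus has a minimizer $\sigma_*$, with $J_*\coloneqq J(\sigma_*)>0$. Proposition~\ref{prop:converse} gives $\Tr[G\Cov]\geq C_G/n$. Proposition~\ref{prop:achieve}, with $\sigma>0$ close to $\sigma_*$ and an estimator with $\Cov=F^{-1}$, then gives \eqref{eq:main-cost}.

To compare with \eqref{eq:KW}, differentiate the objective function along the segment from $\sigma_*$ to an arbitrary state $\sigma$. Optimality implies that
\begin{equation}\label{eq:stationary}
\Tr[J_*^{-1}GJ_*^{-1}J(\sigma)]\leq C_G,
\end{equation}
with equality at $\sigma_*$. Take the parameters $\bm\theta'=J_*^{1/2}\bm\theta$ and the weight matrix $W'=J_*^{-1/2}GJ_*^{-1/2}/C_G$. In these parameters, $J'(\sigma)=J_*^{-1/2}J(\sigma)J_*^{-1/2}$, so that \eqref{eq:stationary} says that the RLD value of $W'$ is one. Since $\Tr[W'\Cov']=\Tr[G\Cov]/C_G$, the bound \eqref{eq:KW} reads $\Tr[G\Cov]\geq C_G/n$.

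The third part follows from the same choices of $\sigma$, because $m_0$ in Proposition~\ref{prop:achieve} does not depend on $k$.
\end{proof}

The strategies in the third part use independent, identical probes, and they have the normalization of an ordinary parallel strategy. The only quantum property that they can lack is positivity on operators entangled across the $m$ blocks. Every proof of a quantum bound that exceeds $C_G/n$ by more than a factor $1+\varepsilon$, for large $n$, must use this property.

\subsection{Necessity of the Assumptions}

The bound in \cite{KW21} also allows complex weight matrices, and this part of it does not extend to locally quantum strategies. Consider the channel that prepares the qubit state $(I+\theta_1\sigma_X+\theta_2\sigma_Y+r\sigma_Z)/2$, with $0<r<1$, at $\bm\theta=0$. Its RLD Fisher information matrix is
\begin{equation}
\frac1{1-r^2}\begin{bmatrix}1&ir\\-ir&1\end{bmatrix}.
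\end{equation}
If $W$ projects onto the eigenvector with eigenvalue $1/(1+r)$, then \eqref{eq:KW} reads $n\Tr[W\Cov]\geq1+r$. However, Propositions~\ref{prop:converse} and \ref{prop:achieve} give locally quantum strategies with $n\Cov\to(1-r^2)I$.

The bound also fails if (P) is required only for channels, instead of for all completely positive maps. Let $\mathcal{C}$ be the set of qubit channels, and let $u_j(\tau)\in[0,1]$ be the probability that $\tau$ maps $\ket{j}$ to $\ket{1}$. Define
\begin{equation}
y\coloneqq\sqrt2\,(u_0+u_1-1),\qquad Q\coloneqq2(u_0+1-u_1).
\end{equation}
Then $y^2\leq2|u_0-(1-u_1)|\leq Q\leq4$. For the classical binary channel with $u_0=\frac14+\theta$ and $u_1=\frac34+\theta$, we have $y=0$, $Q=1$, and $S=2\sqrt2$ at $\theta=0$. Lemma~\ref{lem:moments} gives rules that are valid on all products of channels and have Fisher information at least $8-\varepsilon$ per call. The RLD Fisher information of this family is only $16/3$.

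\section{Heisenberg Scaling}

We now turn to directions $v\notin\mathcal{V}$. The diamond norm of the map with Hermitian Choi operator $X$ is given by the following dual pair of semi-definite programs \cite{Wat18,RTG21}:
\begin{align}
\|X\|_\diamond&=\max\{\Tr[HX]:-\sigma\otimes I_B\leq H\leq\sigma\otimes I_B,\ \sigma\text{ a state}\}\label{eq:diamond-max}\\
&=\min\{\|\Tr_B[X_++X_-]\|:X=X_+-X_-,\ X_\pm\geq0\}.\label{eq:diamond-min}
\end{align}
We measure the failure of the RLD support condition by
\begin{equation}\label{eq:c}
c(v)\coloneqq\min\{\|\Delta_v-Z\|_\diamond:Z=Z^\dag=\Pi Z\Pi\}.
\end{equation}
This is again a semi-definite program, and $c(v)=0$ if and only if $v\in\mathcal{V}$.

\begin{theorem}\label{thm:heisenberg}
For every differentiable family of finite-dimensional channels, every $v\in\mathbb{R}^D$, and every $n\geq2$,
\begin{equation}
c(v)^2n^2\leq\sup_{\mathrm{LQ}_n}v^TFv\leq c(v)^2n^2+O\big(n^{3/2}\sqrt{\ln n}\big),
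\end{equation}
where the implied constant depends only on $\Gamma$ and $\Delta_v$.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta_v$ and $c=c(v)$. We may assume that $\Delta\neq0$.

For the lower bound, we use an operator of the type introduced by Mermin \cite{Mer90}. The feasible operators $H$ in \eqref{eq:diamond-max} form the unit ball of the dual norm. By duality for the distance to a subspace, there is thus a feasible pair $(H,\sigma)$ with $\Pi H\Pi=0$ and $\Tr[H\Delta]=c$. We can write $H=\sigma^{1/2}H_1\sigma^{1/2}$ with $H_1$ Hermitian and $\|H_1\|\leq1$. Let
\begin{equation}
\omega\coloneqq\sigma^{1/2}\Gamma\sigma^{1/2},\qquad\dot\omega\coloneqq\sigma^{1/2}\Delta\sigma^{1/2},
\end{equation}
and let $P$ project onto $\supp(\omega)$, which is the range of $\sigma^{1/2}\Pi$. Then $PH_1P=0$. As in \eqref{eq:tangent}, we have $P^\perp\dot\omega P^\perp=0$ and $\Tr[\dot\omega]=0$. Define
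\begin{equation}
U\coloneqq P-P^\perp,\qquad H_2\coloneqq PH_1P^\perp+P^\perp H_1P,\qquad O\coloneqq U+iH_2.
\end{equation}
It follows that $\Tr[\omega O]=1$ and $\Tr[\dot\omega O]=i\Tr[\dot\omega H_1]=ic$.

The operators $U$ and $H_2$ anticommute, and $\|H_2\|\leq1$. Therefore
\begin{equation}
(U\cos\phi+H_2\sin\phi)^2=I\cos^2\phi+H_2^2\sin^2\phi\leq I
\end{equation}
for all real $\phi$, which implies that $|\Tr[\tau O]|\leq\Tr[\tau]$ for all $\tau\geq0$. Hence the operators
\begin{equation}\label{eq:mermin}
E_\pm\coloneqq\frac12\left(I\pm\frac{O^{\otimes n}-(O^\dag)^{\otimes n}}{2i}\right)
\end{equation}
are nonnegative on products of positive semi-definite operators, and \eqref{eq:tester} turns them into a locally quantum strategy. Its two outcomes have probability $1/2$ and derivatives $\pm nc/2$ along $v$. Thus $v^TFv=c^2n^2$.

For the upper bound, we replace the family by a periodic one with a proportional tangent, and we bound its outcome probabilities at complex arguments. Let $\lambda$ be the least nonzero eigenvalue of $\Gamma$. Set $b\coloneqq\min\{\lambda/4,1/(16d_B)\}$ and $a\coloneqq b/\|\Delta\|$, and define
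\begin{equation}
\Gamma(s)\coloneqq\Gamma+a\sin(s)\Delta+\frac{1-\cos s}{4}\left(\frac{I}{d_B}-\Gamma\right).
\end{equation}
For real $s$, we have $\sin^2s\leq2(1-\cos s)$, so that the terms without $\Delta$ sum to at least $2b(\Pi+I\sin^2s)$. By \eqref{eq:tangent}, every vector $\xi$ obeys $|\bra\xi\Delta\ket\xi|\leq2\|\Delta\|\|\Pi\xi\|\|\xi\|$, and so $\pm a\sin(s)\Delta\leq b(\Pi+I\sin^2s)$. We conclude that
\begin{equation}\label{eq:curve}
\Gamma(s)\geq b(\Pi+I\sin^2s).
\end{equation}
In particular, $\Gamma(s)$ is a channel. For a given strategy in $\mathrm{LQ}_n$, the functions
\begin{equation}
f_x(s)\coloneqq p_x(\Gamma(s),\ldots,\Gamma(s))
\end{equation}
are nonnegative trigonometric polynomials of degree at most $n$ that sum to one. Their Fisher information at $s=0$ is $a^2v^TFv$.

For an arbitrary operator $X$ on $RB$, define the seminorm
\begin{equation}
\|X\|_*\coloneqq\inf\Big\{\Big\|\sum_r|z_r|\Tr_B[X_r]\Big\|:X=\sum_rz_rX_r,\ z_r\in\mathbb{C},\ X_r\geq0\Big\},
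\end{equation}
where the sums are finite. We claim that
\begin{equation}\label{eq:l1}
\sum_x|p_x(X,\ldots,X)|\leq\|X\|_*^n.
\end{equation}
Given a decomposition of $X$, let $\bar X=\sum_r|z_r|X_r$ and $\kappa=\|\Tr_B[\bar X]\|$. By (P), the left-hand side is at most $\sum_xp_x(\bar X,\ldots,\bar X)$. As in \cite{HW26}, we complete $\bar X$ to $\kappa$ times a channel by adding $(\kappa I_R-\Tr_B[\bar X])\otimes I_B/d_B\geq0$. Then (P) and (N) bound the sum by $\kappa^n$, which proves \eqref{eq:l1}.

Let $Z$ attain the minimum in \eqref{eq:c}. For real $s$ and $|t|\leq1$, Taylor expansion gives
\begin{align}
\Gamma(s+it)&=\Gamma(s)+itY(s)+ita\cos(s)(\Delta-Z)+O(t^2),\label{eq:taylor}\\
Y(s)&\coloneqq a\cos(s)Z+\frac{\sin s}{4}\left(\frac{I}{d_B}-\Gamma\right),
\end{align}
uniformly in $s$. Since $Z=\Pi Z\Pi$, the operator $Y(s)^2$ is at most a constant multiple of $\Pi+I\sin^2s$. By \eqref{eq:curve}, we have $Y(s)^2\leq C_1\Gamma(s)$ with $C_1$ independent of $s$. Hence $\supp(Y(s))\subseteq\supp(\Gamma(s))$ and $\|Y(s)\Gamma(s)^{-1}Y(s)\|\leq C_1$. Lemma~\ref{lem:reverse} and the inequality $|1+it\ell|\leq1+t^2\ell^2/2$ now give
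\begin{equation}
\|\Gamma(s)+itY(s)\|_*\leq\Big\|\Tr_B\Big[\Gamma(s)+\frac{t^2}2Y(s)\Gamma(s)^{-1}Y(s)\Big]\Big\|\leq1+\frac{d_BC_1}2t^2.
\end{equation}
By \eqref{eq:diamond-min}, we also have $\|\Delta-Z\|_*\leq c$. The remainder in \eqref{eq:taylor} is $O(t^2)$ in every seminorm, because the space is finite-dimensional. Altogether, $\|\Gamma(s+it)\|_*\leq1+ac|t|+Ct^2$ for a constant $C$ that depends only on $\Gamma$ and $\Delta$. Thus \eqref{eq:l1} yields
\begin{equation}
\sum_x|f_x(s+it)|\leq e^{n(ac|t|+Ct^2)}.
\end{equation}
Lemma~\ref{lem:bernstein} in Appendix~\ref{app:lemma} then gives
\begin{equation}
a^2v^TFv\leq\left(1+\frac{40}n\right)\left(acn+(C+4)\sqrt{n\ln n}+1\right)^2,
\end{equation}
and dividing by $a^2$ completes the proof.
\end{proof}

As a consequence, the no-go condition of \cite{KW21} becomes necessary as well as sufficient.

\begin{corollary}
For a real weight matrix $W$, we have $\sup_{\mathrm{LQ}_n}\Tr[WF]=\Theta(n^2)$ if and only if $\widehat{I}_F(W)=\infty$. For a real matrix $G>0$, locally quantum strategies with locally unbiased estimators achieve $\Tr[G\Cov]=O(n^{-2})$ if and only if $\mathcal{V}=\{0\}$.
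\end{corollary}

\begin{proof}
If $\widehat{I}_F(W)=\infty$, then some eigenvector of $W$ with positive eigenvalue lies outside $\mathcal{V}$. Applying Theorem~\ref{thm:heisenberg} to an eigenbasis gives growth of order $n^2$. Otherwise, Theorem~\ref{thm:main} gives at most linear growth.

If $\mathcal{V}$ contains a unit vector $v$, then $v^T\Cov v\geq1/(v^TFv)=\Omega(1/n)$ by Proposition~\ref{prop:converse}. Suppose instead that $\mathcal{V}=\{0\}$. For each $v\neq0$, the strategy \eqref{eq:mermin} has $F=n^2gg^T$, where $g_j=\Tr[H_2\sigma^{1/2}\Delta_j\sigma^{1/2}]$ and $g\cdot v=c(v)>0$. These vectors $g$ therefore span $\mathbb{R}^D$. Choose a basis $g^{(1)},\ldots,g^{(D)}$ among them, and run each of the corresponding strategies on $\lfloor n/D\rfloor$ calls. Then $F=\lfloor n/D\rfloor^2\sum_rg^{(r)}(g^{(r)})^T$, so that $F^{-1}=O(n^{-2})$.
\end{proof}

\section{Evaluating the Limits for the Generalized Amplitude Damping Channel}

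We illustrate the results with the channel studied in \cite{KW21}. We estimate the loss $\gamma\in(0,1)$ when the noise $N\in[0,1/2]$ is known. The Kraus operators are
\begin{align}
K_1&=\sqrt{1-N}\big(\ket0\!\bra0+\sqrt{1-\gamma}\,\ket1\!\bra1\big),&K_2&=\sqrt{\gamma(1-N)}\,\ket0\!\bra1,\\
K_3&=\sqrt N\big(\sqrt{1-\gamma}\,\ket0\!\bra0+\ket1\!\bra1\big),&K_4&=\sqrt{\gamma N}\,\ket1\!\bra0.
\end{align}
They satisfy $\sum_r(\partial_\gamma K_r)^\dag K_r=0$. Under this condition, every sequential quantum strategy obeys \cite{DM14}
\begin{equation}\label{eq:gadc-quantum}
F\leq4n\Big\|\sum_r(\partial_\gamma K_r)^\dag(\partial_\gamma K_r)\Big\|=\frac{n(1-N)}{\gamma(1-\gamma)}.
\end{equation}

For $N>0$, the Choi operator has full rank. Theorem~\ref{thm:main} and the RLD calculation in \cite{KW21} give
\begin{equation}\label{eq:gadc-LQ}
\lim_{n\to\infty}\frac1n\sup_{\mathrm{LQ}_n}F=\frac1{4\gamma^2}\left(\frac1{N(1-\gamma)}+\frac1{1-N}-4\right).
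\end{equation}
The two rates agree at $N=1/2$. At $\gamma=N=0.2$, the quantum rate is at most $5$, while the locally quantum rate is $21.875$. As $N\to0$, the rate in \eqref{eq:gadc-quantum} stays bounded and that in \eqref{eq:gadc-LQ} diverges.

At $N=0$, the divergence turns into Heisenberg scaling. Let $\eta\coloneqq\sqrt{1-\gamma}$ and $\ket u\coloneqq\ket{00}+\eta\ket{11}$, so that $\Gamma=\ket u\!\bra u+\gamma\ket{10}\!\bra{10}$. Take $Z=\ket{10}\!\bra{10}-\ket u\!\bra u/(1+\eta^2)$ in \eqref{eq:c}. The operator $X=\partial_\gamma\Gamma-Z$ is supported on the span of $\ket{00}$ and $\ket{11}$, where it equals
\begin{equation}
X=\frac1{2\eta(1+\eta^2)}\begin{bmatrix}2\eta&\eta^2-1\\\eta^2-1&-2\eta\end{bmatrix}.
\end{equation}
Its nonzero eigenvalues are $\pm1/(2\eta)$, so that $\Tr_B|X|=I_R/(2\eta)$ and $c\leq1/(2\eta)$. Conversely, $H=\eta X$ is feasible in \eqref{eq:diamond-max} with $\sigma=I_R/2$, and $\Pi H\Pi=0$ because $\bra uX\ket u=0$. Hence $c\geq\Tr[HX]=1/(2\eta)$. Theorem~\ref{thm:heisenberg} gives
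\begin{equation}
\lim_{n\to\infty}\frac1{n^2}\sup_{\mathrm{LQ}_n}F=\frac1{4(1-\gamma)}.
\end{equation}
Thus the familiar shot-noise limit for amplitude damping cannot be derived from (P) and (N) alone.

\section{Summary and Conclusion}

For finite-dimensional channels and real weights, we showed that the RLD Fisher information value is the optimal asymptotic rate of weighted Fisher information for locally quantum strategies. When the RLD information is finite in all directions, the bound of Katariya and Wilde, written in suitable linear coordinates, gives their exact asymptotic error under local unbiasedness. When it is infinite in a direction, these strategies achieve Heisenberg scaling of the Fisher information in that direction, with a coefficient given by a semi-definite program. The known asymptotic improvements on this bound for quantum strategies therefore rest on positivity for operations that are entangled across calls.

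Two questions remain open. We have not optimized the number of blocks in Proposition~\ref{prop:achieve}, and we do not know the optimal rate for a fixed number of blocks, such as two. We also do not know whether the geometric R\'enyi divergences, which are the counterparts of the RLD information in channel discrimination \cite{KW20a}, have a similar interpretation.

\appendix

\section{Technical Lemma}\label{app:lemma}

We use two classical facts about a trigonometric polynomial $g$ of degree at most $d$ (see, e.g., \cite{RS02}). Bernstein's inequality states that $\sup|g'|\leq d\sup|g|$ on the real line, with complex coefficients allowed. The Fej\'er--Riesz theorem states that if $g\geq0$, then $g(s)=|\sum_{j=0}^db_je^{ijs}|^2$ for some complex numbers $b_j$.

\begin{lemma}\label{lem:bernstein}
Let $\alpha,C\geq0$ and $n\geq2$. Let $\{f_x\}_x$ be a finite family of nonnegative trigonometric polynomials of degree at most $n$ that sum to one. Suppose that
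\begin{equation}
\sum_x|f_x(s+it)|\leq e^{n(\alpha|t|+Ct^2)}\qquad\text{for all }s\in\mathbb{R},\ t\in[-1,1].
\end{equation}
Then
\begin{equation}
\sum_{x:f_x(0)>0}\frac{f_x'(0)^2}{f_x(0)}\leq\left(1+\frac{40}n\right)d^2,\qquad d\coloneqq\left\lceil\alpha n+(C+4)\sqrt{n\ln n}\right\rceil.
\end{equation}
\end{lemma}

\begin{proof}
Write $f_x(s)=\sum_{|j|\leq n}\hat f_x(j)e^{ijs}$. For real $t$,
\begin{equation}
\hat f_x(j)e^{-jt}=\frac1{2\pi}\int_{-\pi}^{\pi}f_x(s+it)e^{-ijs}\,ds.
\end{equation}
Choose $|t|=\sqrt{(\ln n)/n}$, with sign opposite to that of $j$. For $|j|>d$, we obtain
\begin{equation}
\sum_x|\hat f_x(j)|\leq e^{(\alpha n-|j|)|t|+Cnt^2}\leq n^{-4}.
\end{equation}
Let $e_x$ be the part of $f_x$ with frequencies $|j|>d$, and let $\delta_x\coloneqq\sum_{|j|>d}j^2|\hat f_x(j)|$. Then $|e_x'|$ and $|e_x''|$ are at most $\delta_x$ on the real line, and $\sum_x\delta_x\leq2/n$.

We next remove these frequencies while preserving positivity, as well as the value and the derivative at zero. The function $r_x(s)\coloneqq e_x(s)-e_x(0)-e_x'(0)\sin s$ has $r_x(0)=r_x'(0)=0$ and $|r_x''|\leq2\delta_x$. For $|s|\leq\pi$, it follows that
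\begin{equation}
|r_x(s)|\leq\delta_xs^2\leq5\delta_x(1-\cos s).
\end{equation}
Therefore
\begin{equation}
g_x(s)\coloneqq f_x(s)-r_x(s)+5\delta_x(1-\cos s)
\end{equation}
is a trigonometric polynomial of degree at most $d$ with $f_x\leq g_x\leq f_x+20\delta_x$. It has the same value and derivative as $f_x$ at zero.

By the Fej\'er--Riesz theorem, $g_x=|u_x|^2$ with $u_x(s)=\sum_{j=0}^db_{x,j}e^{i(j-d/2)s}$. The vector $u(s)=(u_x(s))_x$ obeys $\|u(s)\|^2\leq1+40/n$ for real $s$. For every unit vector $\xi$, the function $s\mapsto\langle\xi,u(2s)\rangle$ is a trigonometric polynomial of degree at most $d$. Bernstein's inequality thus gives $4\|u'(0)\|^2\leq(1+40/n)d^2$. Since $g_x'(0)^2\leq4g_x(0)|u_x'(0)|^2$, summing over $x$ proves the lemma.
\end{proof}

\end{document}
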